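# Scalable Adaptive Optimization When the Gradient Subspace Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank versions of full-matrix AdaGrad, from Ada-LR to recent methods based on Frequent Directions, pay in their regret for the spectral tail of the cumulative gradient matrix. That tail is small only if one subspace fits the whole run. We present a deterministic method that competes with every *sequence* of $k$-dimensional subspaces, using memory linear in the dimension. Its guarantee implies the Ada-LR bound and can be smaller by a polynomial factor in the horizon $T$. The method rests on a new rank-$\tau$ sketch. On every input, its preconditioning cost is at most $(\tau+1)/(\tau+1-k)$ times that of the best rank-$k$ schedule chosen in hindsight, and no deterministic rule has a smaller ratio. For least squares with features in a subspace that moves a total distance $P$, the regret is $\tilde O(k+\sqrt{kP}\,T^{1/4})$. Earlier bounds at a fixed sketch size grow as $\sqrt T$ on this problem. The new rate is optimal up to logarithms, even with unlimited memory.

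## 1 Introduction

Full-matrix AdaGrad (Ada-Full) [2] adapts to correlations between the coordinates of the gradient, at a cost per round that is cubic in the dimension $p$. Krummenacher et al. [1] proposed Ada-LR, which uses a rank-$\tau$ approximation of the preconditioner. Their main result bounds its regret by that of Ada-Full plus a penalty that depends on the $(k+1)$-th eigenvalue of $G_T=\sum_t g_tg_t^\top$. Later work reduced the memory and removed the dimension from the penalty [4, 5, 6].

All of these guarantees rely on spectral decay in $G_T$. Feinberg et al. [5, Section 4.3] found that this fails in deep networks. Recent gradients concentrate near a small subspace, but the subspace turns during training, and the error bound for the cumulative sketch becomes vacuous.

This paper gives a guarantee for that situation. Take any sequence of subspaces of dimension at most $\tau/2$. Let $S$ count the directions that enter it, and let $E$ be the total squared distance from each gradient to the current subspace. For gradients of norm at most $L$ and comparators $u$ of norm at most $D$, our main result, Proposition 5, bounds the regret by

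$$\min\Bigg\{\sqrt2\,D\sqrt{\operatorname{tr}G_T}+DL,\quad O\Bigg(\sqrt{(S+1)\log T\sum_t\langle g_t,\beta_t-u\rangle^2}+D\sqrt E+DL(S+1)\log T\Bigg)\Bigg\}.$$

The algorithm knows nothing about the subspaces, and its memory does not grow with $S$.

Section 3.1 introduces the sketch and Section 3.2 builds an optimizer on it. Section 3.3 removes the tuning parameters. Section 4 gives matching lower bounds.

### 1.1 Related work

Frequent Directions (FD) [3] was combined with AdaGrad in [4, 5]. The best bound in this line belongs to FTSL [6]. As noted in [7], bounds of the form $D\operatorname{tr}(G_T^{1/2})$ are already met by a scalar adaptive step size. The benefit of a matrix appears in bounds that depend on the direction of the comparator, such as those of the online Newton step [11]. Sketched methods with bounds of this kind are given in [8, 9, 10], and these are the closest earlier results. They also depend on the tail of $G_T$. For a fixed subspace our bound is of the same type as theirs. The contribution here is the moving subspace.

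Forgetting has been used through gradient windows [12], exponentially weighted FD [5] and a discounted full-matrix Newton step [13]. Each requires a forgetting rate, and the authors of [1] report that forgetting hurt in their experiments. Restarts [14] also adapt to change, but they pay for the distance to the comparator again on every interval.

**Caching.** Comparing an online cache with a smaller offline cache is due to Sleator and Tarjan [15], and our ratio has the same form as theirs. Our sketch and its two-part potential are matrix analogues of Young's Landlord algorithm and its analysis [16]. The contraction property that handles non-commuting matrices is familiar from Kalman filtering [17]. Our aggregation step combines the MetaGrad controller [10] with a fixed-weight benchmark, as in [18].

### 1.2 Problem setting

We use the composite setting of [1, 2]. In round $t\le T$, where $T\ge2$, the learner plays $\beta_t\in\mathbb R^p$, suffers $F_t(\beta_t)=f_t(\beta_t)+\varphi(\beta_t)$ and receives $g_t\in\partial f_t(\beta_t)$. Each $f_t$ is convex and $\|g_t\|\le L$. The known function $\varphi$ is closed and convex, may take the value $+\infty$, and satisfies $\varphi\ge\varphi(0)=0$. For $u\in\operatorname{dom}\varphi$, the regret satisfies

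$$R(u):=\sum_t\big(F_t(\beta_t)-F_t(u)\big)\ \le\ \tilde R(u):=\sum_t\big(\langle g_t,\beta_t-u\rangle+\varphi(\beta_t)-\varphi(u)\big).$$

Our upper bounds hold for every gradient sequence, so the losses may be chosen adaptively.

We write $\sigma_j(G)$ for the $j$-th largest eigenvalue, $\operatorname{tail}_k(G)=\sum_{j>k}\sigma_j(G)$ and $\|v\|_A^2=v^\top Av$. Matrix norms are spectral norms. The sketch size satisfies $1\le\tau<p$, and for $0\le k\le\tau$ we put

$$\kappa=\frac{\tau+1}{\tau+1-k}.$$

In particular $\kappa\le2$ when $k\le\tau/2$.

## 2 Optimization with a moving gradient subspace

We first recall the bounds to be improved. They are not used in our proofs.

**Proposition 1** ([1, Proposition 2] and [6]). *Let $D=\|\beta^{\rm opt}\|$ and $\delta\ge L$. For $\tau$ at least of order $k$ plus a logarithmic term, Ada-LR has, with failure probability $O(1/k)$, regret at most*

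$$2D\operatorname{tr}(G_T^{1/2})+D\Big(2\tau(1+7p/\tau)^{1/4}\sqrt{\sigma_{k+1}(G_T)}+\delta\Big).\tag{1}$$

*For $k<\tau$, FTSL has regret $O\big(D\operatorname{tr}(G_T^{1/2})+D\sqrt{\operatorname{tail}_k(G_T)/(\tau-k)}\big)$.*

Let $U_1,\dots,U_T$ be subspaces of dimension at most $k$, with orthogonal projectors $\Pi_t$, and let $U_0=\{0\}$. Their *number of loads*, *residual* and *drift* are

$$S=\sum_{t=1}^T\big(\dim U_t-\dim(U_t\cap U_{t-1})\big),\qquad E=\sum_{t=1}^T\|g_t-\Pi_tg_t\|^2,\qquad P=\sum_{t=2}^T\|\Pi_t-\Pi_{t-1}\|.$$

Keeping the top eigenspace of $G_T$ throughout gives $S=k$ and $E=\operatorname{tail}_k(G_T)$. Other sequences can be much better. Suppose that there are $\tau+1$ phases of $n$ rounds, and that the gradients in phase $i$ are $\pm e_i$. Then $\sigma_{\tau+1}(G_T)=n$, whereas a moving line has $S=\tau+1$ and $E=0$.

The example also shows why FD is inadequate. When the last phase begins, FD holds $\tau$ old directions, each with weight $n$. Every round removes one unit from each of them and discards the new gradient. The sketch therefore misses the active direction for the entire phase.

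## 3 Competing with the best low-rank preconditioners

### 3.1 Frequent Directions on a logarithmic scale

Our preconditioner has the form $A_t=\lambda I+WW^\top$. Algorithm 1 differs from FD only through the factor $\theta$.

**Algorithm 1** LogFD

**Input:** ridge $\lambda>0$, sketch size $\tau$, buffer size $b\ge\tau+1$. Initially $W$ has no columns.

**for** $t=1,\dots,T$ **do**

1. Use $A_t=\lambda I+WW^\top$. Receive $g_t$ and append it to $W$.
2. If $W$ has $b$ columns:
   - compute its singular values $s_1\ge s_2\ge\cdots$ and left singular vectors $q_j$;
   - set $\theta=\lambda/(\lambda+s_{\tau+1}^2)$;
   - replace $W$ by the $\tau$ columns $\sqrt{\theta(s_j^2-s_{\tau+1}^2)}\,q_j$, $j\le\tau$.

**end for**

Write $A_t^+=A_t+g_tg_t^\top$. Step 2 maps each eigenvalue $a$ of $A_t^+$ to $\max\{\lambda,\theta a\}$. It therefore applies the FD subtraction to $\log(A_t^+/\lambda)$. In the example above, with $\lambda=1$ and $b=\tau+1$, the old directions disappear after about $\log_2n$ rounds.

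We now define the benchmark. For positive definite $X,Y$, let $\mu_j(X,Y)$ be the $j$-th largest eigenvalue of $Y^{-1/2}XY^{-1/2}$, and put

$$d(X,Y)=\sum_j\log\max\{1,\mu_j(X,Y)\}.$$

This vanishes exactly when $X\preceq Y$. A *rank-$k$ schedule* is a sequence $C_1,\dots,C_T$ in which every $C_t-\lambda I$ is positive semidefinite of rank at most $k$. With $C_0^+=\lambda I$ and $C_t^+=C_t+g_tg_t^\top$, its cost is

$$\operatorname{cost}(C)=\sum_{t=1}^T\Big[\log\big(1+g_t^\top C_t^{-1}g_t\big)+d(C_t,C_{t-1}^+)\Big].$$

The first term is the stability term of a Newton-type regret analysis. The second charges for weight that the gradients did not supply. It is zero for LogFD, for FD with or without exponential weights, for truncated incremental SVD and for sliding windows. Let $\mathrm{OPT}_k(\lambda)$ be the infimum of the cost over all rank-$k$ schedules, chosen with knowledge of the entire gradient sequence.

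**Proposition 2.** *For every gradient sequence, every $\lambda>0$ and every $k\le\tau$, LogFD satisfies*

$$\sum_{t=1}^T\log\big(1+g_t^\top A_t^{-1}g_t\big)\le\frac{\tau+1}{\tau+1-k}\,\mathrm{OPT}_k(\lambda).$$

The proof is in Section C.1. Two choices of schedule make the bound explicit.

**Lemma 3.** *(I) If $\lambda\ge L^2$, then every sequence of subspaces of dimension at most $k$ gives*

$$\mathrm{OPT}_k(\lambda)\le E/\lambda+S\log(1+T)+1.$$

*(II) For every partition of the rounds into intervals $\mathcal I$, with $G_{\mathcal I}=\sum_{t\in\mathcal I}g_tg_t^\top$,*

$$\mathrm{OPT}_k(\lambda)\le\sum_{\mathcal I}\Big[2\sum_{j\le k}\log\big(1+\sigma_j(G_{\mathcal I})/\lambda\big)+\operatorname{tail}_k(G_{\mathcal I})/\lambda\Big].$$

If $\mathcal I$ has length at most $n$ and ends at $t$, then $G_{\mathcal I}\preceq e\sum_{s\le t}(1-1/n)^{t-s}g_sg_s^\top$. Part (II) therefore turns spectral decay of a moving average, as observed in [5], into a bound on the cost. It does so for all averaging rates at once.

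### 3.2 Ada-Track: a regret bound

Given $\gamma>0$ and centres $m_t\in\mathbb R^p$, Ada-Track starts at $w_1=0$ and uses the matrices of LogFD in the update

$$w_{t+1}=\arg\min_w\Big\{\langle g_t,w\rangle+\varphi(w)+\gamma\langle g_t,w-m_t\rangle^2+\gamma\|w-w_t\|_{A_t}^2\Big\}.\tag{2}$$

This is a proximal form of the online Newton step [11]. Shrinking the metric does not move the iterate, so the method keeps its progress when it forgets a direction.

**Proposition 4.** *Let $\lambda\ge L^2$ and $m_t=0$, and play $\beta_t=w_t$. For every $u\in\operatorname{dom}\varphi$ and $k\le\tau$,*

$$R(u)\le\gamma\big(\lambda\|u\|^2+u^\top G_Tu\big)+\frac{3\kappa}{8\gamma}\,\mathrm{OPT}_k(\lambda).$$

With $b=2\tau$ and $\varphi=0$, the method needs $O(\tau p)$ memory and $O(\tau p)$ amortized time per round (Section A).

### 3.3 A tuning-free algorithm

Fix a bound $D$ on the norm of the comparator, and add the indicator of the ball of radius $D$ to $\varphi$. Meta-Track (Algorithm 2 in Section B) combines $O(\log^2T)$ copies of (2) with one scalar-step method. Its inputs are $D$, $L$, $T$ and $\tau$.

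**Proposition 5 (main result).** *For every $u\in\operatorname{dom}\varphi$, Meta-Track satisfies*

$$R(u)\le\tilde R(u)\le\sqrt2\,D\sqrt{\operatorname{tr}G_T}+DL.\tag{3}$$

*In the same run, for every $k\le\tau$ and every sequence of subspaces of dimension at most $k$,*

$$R(u)\le\tilde R(u)\le3\sqrt{J\,V(u)}+4D\sqrt{\kappa E}+5DLJ,\tag{4}$$

*where $V(u)=\sum_t\langle g_t,\beta_t-u\rangle^2$ and $J=3\kappa(S+1)\log(6T)$.*

Inequality (3) is the known scalar-step bound, which the algorithm preserves. Since $\sqrt{\operatorname{tr}G_T}\le\operatorname{tr}(G_T^{1/2})$, it implies (1) with no spectral penalty, no failure probability and no lower limit on $\tau$. Inequality (4) is the new guarantee. It gives faster rates when the losses are curved along their gradients, as the squared and logistic losses are on a ball.

**Corollary 6.** *Suppose that for some $\alpha>0$ and all $t$,*

$$f_t(u)\ge f_t(\beta_t)+\langle g_t,u-\beta_t\rangle+\tfrac\alpha2\langle g_t,u-\beta_t\rangle^2 .$$

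*Put $B=1/\alpha+DL$. For $1\le k\le\tau/2$ and every sequence of subspaces of dimension at most $k$, Meta-Track satisfies both*

$$R(u)=O\big(B(S+1)\log T+D\sqrt E\big),\tag{5}$$

$$R(u)=O\big(Bk\log T+\sqrt{BDL\,kP\log T}\;T^{1/4}+D\sqrt E\big).\tag{6}$$

The bounds of [1, 4, 5, 6, 8, 9, 10] grow at least as $\sqrt{\sigma_{\tau+1}(G_T)}$. In the example of Section 2 this is $\sqrt{T/(\tau+1)}$, whereas (5) is logarithmic in $T$.

Summing a fixed-subspace bound over restarts does not give (6) either. Take $E=0$ and ignore constants and logarithms. With $M$ restarts that argument gives $kM+P\sqrt{T/M}$, which is $k+k^{1/3}P^{2/3}T^{1/3}$ at the best $M$.

## 4 Lower bounds

### 4.1 Limits of online sketches

With $b=\tau+1$, LogFD produces a rank-$\tau$ schedule. Its ratio is then exactly optimal.

**Proposition 7.** *Consider any deterministic rule that produces a rank-$\tau$ schedule, with $A_t$ depending only on $g_1,\dots,g_{t-1}$. For every $k\le\tau$, every $\kappa'<\kappa$ and every constant $K$, some gradient sequence has $\operatorname{cost}(A)>\kappa'\,\mathrm{OPT}_k(\lambda)+K$.*

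The gap between FTSL and our method also appears in the actual regret.

**Proposition 8.** *Let $n$ be even, $p\ge r+1$, $T=(r+1)n$ and $\varphi=0$. There are linear losses with $L=1$ and a unit vector $u$ with the following properties. FTSL with sketch size $r$ has $R(u)\ge\sqrt n$ for every step size. Ada-Track with $\tau=1$, $\lambda=1$ and a suitable $\gamma$ has $R(u)=O(\sqrt{r\log T})$.*

### 4.2 Least squares with moving features

Let $f_t(\beta)=\frac12(\langle x_t,\beta\rangle-y_t)^2$ on the unit ball, with $\|x_t\|\le1$ and $|y_t|\le1$. Corollary 6 applies with $L=2$, $\alpha=1/4$ and $E\le4\sum_t\|x_t-\Pi_tx_t\|^2$. The next result shows that each term of (5) and (6) is necessary, up to logarithms.

**Proposition 9.** *Let $p\ge2\sqrt T$ and $1\le k\le\sqrt T$. In each case below there are fixed features, subspaces of dimension at most $k$ and random labels for which every algorithm has $\mathbb E\max_{\|u\|\le1}R(u)$ at least the stated value.*

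1. *For an integer $S\le\sqrt T$, with $x_t\in U_t$ and $S$ loads: $S/4$.*
2. *For $E_0\le T$, with $U_t=\{0\}$ and $\sum_t\|x_t\|^2\le E_0$: $\lfloor\sqrt{E_0}\rfloor/4$.*
3. *For $P\le\sqrt T/k$, with $x_t\in U_t$ and drift at most $P$: $\frac1{12}\max\{k,\sqrt{kP}\,T^{1/4}\}$.*

At the ends of these ranges the lower bounds reach order $\sqrt T$, which matches (3).

## 5 Discussion

A low-rank preconditioner needs to fit only the gradients that are currently active. Adding one factor to Frequent Directions gives a sketch that chooses its own forgetting rate and competes with every low-rank schedule. The resulting optimizer keeps the Ada-LR guarantee and has nearly optimal regret under subspace drift.

Our optimality claims concern the competitive ratio and the regret. We prove no lower bound on memory, and we have not tested the method empirically. Two questions remain open. One is whether randomization improves the ratio when $k$ is close to $\tau$, as it does for caching. The other is whether the logarithmic gaps in Section 4.2 can be closed.

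# Supplementary Information

## A Computational complexity

Take $b=2\tau$. An SVD of $W$ costs $O(\tau^2p)$ and is needed once every $\tau$ rounds. Between SVDs, the matrices $W^\top W$ and $(\lambda I+W^\top W)^{-1}$ are updated by bordering in $O(\tau p)$ time. The Woodbury identity then applies $(A_t^+)^{-1}$ to a vector in $O(\tau p)$ time. For $\varphi=0$, update (2) is

$$w_{t+1}=w_t-\Big(\frac1{2\gamma}+\langle g_t,w_t-m_t\rangle\Big)(A_t^+)^{-1}g_t .$$

For a ball constraint, diagonalizing $W^\top W$ reduces (2) to a scalar equation for the Lagrange multiplier. A general $\varphi$ requires a proximal step in the metric $A_t^+$, as in other matrix methods.

Table A.1: Orders of memory and amortized time per round.

| Method | Memory | Time |
|---|---|---|
| Ada-Full | $p^2$ | $p^3$ |
| Ada-LR | $p^2$ | $\tau p^2$ |
| Fast FTSL | $\tau p$ | $\tau p$ |
| Ada-Track, $\varphi=0$ | $\tau p$ | $\tau p$ |
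| Meta-Track on a ball | $\tau p\log^2T$ | $(\tau p+\tau^3)\log^2T$, plus the scalar equations |

## B Meta-Track: Ada-Track without tuning

Here $\operatorname{dom}\varphi$ lies in the ball of radius $D$. Let $n=\lceil\frac12\log_2T\rceil$ and $N=(n+1)^2$. Run one copy of (2) for each pair

$$\gamma=\frac{2^{-i}}{4DL},\qquad \rho=\frac{2^jL}{D},\qquad 0\le i,j\le n,$$

with ridge $\lambda=\rho/\gamma\ge L^2$. Copy $a$ has parameter $\gamma_a$ and iterates $w_t^a$.

**Algorithm 2** Meta-Track

**Initialize:** $\pi_a=1/N$ for each copy, and $c=4/(DL)$.

**for** $t=1,\dots,T$ **do**

1. With $h_t=\sqrt{L^2+\operatorname{tr}G_{t-1}}/(\sqrt2D)$, compute
$$v_t=\arg\min_v\Big\{\sum_{s<t}\langle g_s,v\rangle+t\varphi(v)+h_t\|v\|^2\Big\}.$$
2. Find the number $z_t$ satisfying
$$\sum_a\pi_a\big(e^{\gamma_a(z_t-\varphi(w_t^a))}-1\big)+c\big(z_t-\varphi(v_t)\big)=0,$$
and set $\pi_a'=\pi_ae^{\gamma_a(z_t-\varphi(w_t^a))}$.
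3. Play
$$\beta_t=\frac{cv_t+\sum_a\pi_a'\gamma_aw_t^a}{c+\sum_a\pi_a'\gamma_a}$$
and receive $g_t$.
4. Set $\pi_a=\pi_a'\big(1+\gamma_a\langle g_t,\beta_t-w_t^a\rangle\big)$. Update every copy with gradient $g_t$ and centre $m_t=\beta_t$.

**end for**

The weights stay positive because $\gamma_a|\langle g_t,\beta_t-w_t^a\rangle|\le1/2$. The left side in step 2 is therefore continuous and strictly increasing from $-\infty$ to $\infty$, so $z_t$ is unique. If $\varphi$ is an indicator function, then $z_t=0$.

## C Analysis

### C.1 Competitive ratio of LogFD

We need three properties of $d$, proved in Section C.4.

**Lemma 10.** *For positive definite $X,Y,Z$ and $H\succeq0$:*

*(I) $d(X,Y)-d(Y,X)=\log\det X-\log\det Y$.*

*(II) $d(X,Z)\le d(X,Y)+d(Y,Z)$. In particular, $d(X,Z)\le d(X,Y)$ if $Y\preceq Z$.*

*(III) $d(X+H,Y+H)\le d(X,Y)$.*

*Proof of Proposition 2.* Put $A_0^+=\lambda I$. Let $\theta_t\in(0,1]$ be the factor used in passing from $A_{t-1}^+$ to $A_t$, with $\theta_t=1$ if there was no shrinking. Each eigenvalue $a\ge\lambda$ becomes $\max\{\lambda,\theta_ta\}$, and the largest $\tau+1$ eigenvalues are multiplied by exactly $\theta_t$. Hence

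$$A_t\succeq\lambda I,\qquad\theta_tA_{t-1}^+\preceq A_t\preceq A_{t-1}^+,\qquad\det A_t\le\theta_t^{\tau+1}\det A_{t-1}^+.\tag{7}$$

Fix a rank-$k$ schedule $C$ and write

$$a_t=\log\frac{\det A_t^+}{\det A_t},\qquad c_t=\log\frac{\det C_t^+}{\det C_t},\qquad i_t=d(C_t,C_{t-1}^+),\qquad o_t=d(C_{t-1}^+,C_t).$$

By the matrix determinant lemma, it suffices to show that $\sum_ta_t\le\kappa\sum_t(c_t+i_t)$. Let $\nu=k/(\tau+1-k)=\kappa-1$ and define

$$\Psi(A,C)=d(C,A)+\nu\,d(A,C)\ge0 .$$

Initially $\Psi(A_0^+,C_0^+)=0$. We split round $t$ into three moves.

*Move 1: $C_{t-1}^+$ becomes $C_t$.* By Lemma 10(II), $\Psi$ increases by at most $i_t+\nu o_t$.

*Move 2: $A_{t-1}^+$ becomes $A_t$.* Put $s=\log(1/\theta_t)$. We have $C_t-A_t\preceq C_t-\lambda I$, and the right side has rank at most $k$. So at most $k$ of the numbers $\mu_j(C_t,A_t)$ exceed one. By (7) and Lemma 13, $\mu_j(C_t,A_t)\le e^s\mu_j(C_t,A_{t-1}^+)$ for every $j$. It follows that

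$$d(C_t,A_t)-d(C_t,A_{t-1}^+)\le ks .$$

Lemma 10(I) and the determinant bound in (7) then give

$$d(A_t,C_t)-d(A_{t-1}^+,C_t)\le ks-(\tau+1)s .$$

The change in $\Psi$ is at most $ks-\nu(\tau+1-k)s=0$.

*Move 3: $g_tg_t^\top$ is added to both matrices.* By Lemma 10(III), $d(A,C)$ changes by some $\Delta\le0$. By Lemma 10(I), $d(C,A)$ changes by $\Delta+c_t-a_t$. So $\Psi$ changes by at most $c_t-a_t$.

Summing over all moves and using $\Psi\ge0$ gives

$$\sum_ta_t\le\sum_t(c_t+i_t)+\nu\sum_to_t .$$

Finally, Lemma 10(I) gives $\sum_t(c_t+i_t-o_t)=\log\det C_T^+-\log\det(\lambda I)\ge0$. Thus $\sum_to_t\le\sum_t(c_t+i_t)$, and the claim follows. □

### C.2 Regret bounds

The next two lemmas are standard. We prove the forms we need in Section C.4. Let $\ell_t(w)=\langle g_t,w\rangle+\gamma\langle g_t,w-m_t\rangle^2$.

**Lemma 11.** *For every $u\in\operatorname{dom}\varphi$, the iterates (2) satisfy*

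$$\sum_t\Big[\ell_t(w_{t+1})+\gamma\|w_{t+1}-w_t\|_{A_t}^2+\varphi(w_t)-\ell_t(u)-\varphi(u)\Big]\le\gamma\lambda\|u\|^2.$$

**Lemma 12.** *In Algorithm 2, $\varphi(v_t)\le DL$ for all $t$. For every $u\in\operatorname{dom}\varphi$,*

$$\sum_t\big[\langle g_t,v_t-u\rangle+\varphi(v_t)-\varphi(u)\big]\le\sqrt2D\sqrt{\operatorname{tr}G_T}+DL/\sqrt2 .$$

When $\lambda\ge L^2$ we have $g_t^\top A_t^{-1}g_t\le1$. Since $x\le\frac32\log(1+x)$ on $[0,1]$, Proposition 2 gives

$$\sum_tg_t^\top A_t^{-1}g_t\le\tfrac32\kappa\,\mathrm{OPT}_k(\lambda).\tag{8}$$

We also use Young's inequality in the form

$$\zeta\langle g_t,w_t-w_{t+1}\rangle\le\frac{\zeta^2}{4\gamma}g_t^\top A_t^{-1}g_t+\gamma\|w_{t+1}-w_t\|_{A_t}^2,\qquad\zeta\in\mathbb R.\tag{9}$$

*Proof of Proposition 4.* Since $\ell_t(w_{t+1})\ge\langle g_t,w_{t+1}\rangle$, inequality (9) with $\zeta=1$ gives

$$\langle g_t,w_t\rangle\le\ell_t(w_{t+1})+\gamma\|w_{t+1}-w_t\|_{A_t}^2+\frac1{4\gamma}g_t^\top A_t^{-1}g_t .$$

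With $m_t=0$ we have $\sum_t\ell_t(u)=\sum_t\langle g_t,u\rangle+\gamma u^\top G_Tu$. Sum over $t$ and apply Lemma 11 and (8). □

*Proof of Proposition 5.* **Step 1: the composite term.** We have $xe^x\ge e^x-1$ for every real $x$. The definition of $z_t$ therefore implies

$$\sum_a\pi_a'\gamma_a\big(z_t-\varphi(w_t^a)\big)+c\big(z_t-\varphi(v_t)\big)\ge0 .$$

By the definition of $\beta_t$ and the convexity of $\varphi$, this gives $z_t\ge\varphi(\beta_t)\ge0$.

**Step 2: a conserved quantity.** Let

$$Q_t=\sum_{s\le t}\big[\langle g_s,\beta_s-v_s\rangle+z_s-\varphi(v_s)\big].$$

Step 2 of the algorithm changes the total weight by $-c(z_t-\varphi(v_t))$. By the definition of $\beta_t$, step 4 changes it by $-c\langle g_t,\beta_t-v_t\rangle$. After every round, therefore,

$$\sum_a\pi_a+cQ_t=1.\tag{10}$$

In particular $Q_T\le DL/4$. Add this to Lemma 12 and use $\varphi(\beta_t)\le z_t$. Since $1/4+1/\sqrt2<1$, we obtain (3).

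**Step 3: comparison with one copy.** Each summand of $Q_T$ is at least $-3DL$, so (10) bounds every final weight by $1+12T\le13T$. Fix a copy with parameters $\gamma,\rho$ and iterates $w_t$, and put $r_t=\langle g_t,\beta_t-w_t\rangle$. Its final weight is

$$\frac1N\prod_te^{\gamma(z_t-\varphi(w_t))}(1+\gamma r_t).$$

We have $|\gamma r_t|\le1/2$, and $\log(1+x)\ge x-x^2$ in this range. Taking logarithms gives

$$\sum_t\big[r_t+z_t-\varphi(w_t)-\gamma r_t^2\big]\le\frac{\log(13NT)}\gamma.\tag{11}$$

**Step 4: the regret of that copy.** Here $m_t=\beta_t$, so $\nabla\ell_t(w_t)=\zeta g_t$ with $\zeta=1-2\gamma r_t\in[0,2]$. Convexity of $\ell_t$ and (9) give

$$\ell_t(w_t)\le\ell_t(w_{t+1})+\gamma\|w_{t+1}-w_t\|_{A_t}^2+\frac1\gamma g_t^\top A_t^{-1}g_t .$$

By Lemma 11, inequality (8) and $\gamma\lambda=\rho$,

$$\sum_t\big[\langle g_t,w_t-u\rangle+\varphi(w_t)-\varphi(u)+\gamma r_t^2\big]\le\gamma V(u)+\rho D^2+\frac{3\kappa}{2\gamma}\mathrm{OPT}_k(\rho/\gamma).\tag{12}$$

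Add (11) and (12), and apply Lemma 3(I). Since $N\le2T$ and $\log(6T)\ge2$, we have

$$\tfrac32\kappa\big(S\log(1+T)+1\big)+\log(13NT)\le J.$$

Every pair in the grid therefore satisfies

$$\tilde R(u)\le\Big(\gamma V(u)+\frac J\gamma\Big)+\Big(\rho D^2+\frac{3\kappa E}{2\rho}\Big).\tag{13}$$

**Step 5: choosing the pair.** Put $\gamma^*=\sqrt{J/V(u)}$, possibly infinite. Since $V(u)\le4D^2L^2T$, it is at least the smallest grid value. Take the largest grid value $\gamma\le\gamma^*$. Then either $\gamma\ge\gamma^*/2$ or $\gamma=1/(4DL)$. In both cases the first bracket of (13) is at most $3\sqrt{JV(u)}+4DLJ$.

Put $\rho^*=\sqrt{\kappa E}/D$. If $\rho^*>L\sqrt T/D$, then (4) already follows from (3). Otherwise take the smallest grid value $\rho\ge\rho^*$. Then $\rho\le\max\{L/D,2\rho^*\}$, so the second bracket is at most $DL+4D\sqrt{\kappa E}$. Since $J\ge1$, this proves (4). □

*Proof of Corollary 6.* The hypothesis gives $R(u)\le\tilde R(u)-\frac\alpha2V(u)$. Also $3\sqrt{JV}-\frac\alpha2V\le9J/(2\alpha)$ for all $V\ge0$. With $\kappa\le2$, inequality (4) yields (5).

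For (6), fix an integer $M\ge1$. Divide $[0,P]$ into $M$ equal parts, and group the rounds according to the part containing their cumulative drift. This gives at most $M$ intervals of rounds. Within each interval, every $\Pi_t$ is within $P/M$ of the first projector of the interval.

Freeze the subspace at its first value on each interval. The frozen sequence has at most $kM$ loads. By the triangle inequality, its residual $E'$ satisfies $\sqrt{E'}\le\sqrt E+L\sqrt T\,P/M$. Applying (5) to it gives

$$R(u)=O\big(BkM\log T+DLP\sqrt T/M+D\sqrt E\big).$$

Now take $M=1+\big\lfloor(DLP\sqrt T/(Bk\log T))^{1/2}\big\rfloor$. □

### C.3 Lower bounds

*Proof of Proposition 7.* Fix a subspace $F$ of dimension $\tau+1$ and a number $\varepsilon\in(0,1)$. The kernel of $A_t-\lambda I$ has codimension at most $\tau$, so it meets $F$ nontrivially. Choose $g_t$ in the intersection with $\|g_t\|^2=\varepsilon\lambda$. Then $\operatorname{cost}(A)\ge T\log(1+\varepsilon)$.

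The matrix $G_T$ has rank at most $\tau+1$, so $\operatorname{tail}_k(G_T)\le\operatorname{tr}(G_T)/\kappa=T\varepsilon\lambda/\kappa$. Applying Lemma 3(I) to its top eigenspace gives

$$\mathrm{OPT}_k(\lambda)\le T\varepsilon/\kappa+k\log(1+T)+1 .$$

Choose $\varepsilon$ with $\kappa\log(1+\varepsilon)/\varepsilon>\kappa'$, and then take $T$ large. □

*Proof of Proposition 8.* Let $e_0,\dots,e_r$ be coordinate vectors. In phase $i=1,\dots,r$, the gradients alternate $e_i,-e_i$ for $n$ rounds. In the last $n$ rounds they equal $-e_0/\sqrt n$. The comparator $u=e_0$ has total loss $-\sqrt n$, and $u^\top G_Tu=1$.

FTSL [6] starts at zero and plays $\beta_{t+1}=-\eta\tilde G_t^{-1/2}\sum_{s\le t}g_s$, using a pseudoinverse if necessary. Here $\tilde G_t=\bar G_t+\xi_tI$. The FD sketch $\bar G_t$ is obtained from $\bar G_{t-1}+g_tg_t^\top$ by subtracting its $r$-th eigenvalue from all eigenvalues and clipping at zero. The number $\xi_t$ is the sum of the subtracted values. By induction, $\tilde G_t$ is diagonal, $\tilde G_t\succeq G_t$ and $\operatorname{rank}\bar G_t<r$.

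In the first $r$ phases, the loss is zero in odd rounds and nonnegative in even rounds. In phase 1 we have $e_1^\top\tilde G_te_1=t$, so each even round costs at least $\eta/\sqrt n$. These phases therefore cost at least $\eta\sqrt n/2$ in total.

In the last phase, $\xi_t=\sigma_r(\tilde G_t)\ge\sigma_r(G_t)\ge n$. After $j$ rounds of that phase, the $e_0$-coordinate of the iterate is at most $\eta j/n$. The loss in the phase is thus at least $-\sum_{j<n}\eta j/n^{3/2}\ge-\eta\sqrt n/2$. The total loss of FTSL is nonnegative, so $R(u)\ge\sqrt n$.

For Ada-Track take $U_t=\operatorname{span}(g_t)$. Then $k=1$, $\kappa=2$, $S=r+1$ and $E=0$. Proposition 4 and Lemma 3(I) give

$$R(u)\le2\gamma+\frac3{4\gamma}\big((r+1)\log(1+T)+1\big).$$

Take $\gamma=\sqrt{r\log T}$. □

*Proof of Proposition 9.* All three cases use the standard random-label construction. Let $\varepsilon\in(0,1]$, let $N$ be a positive integer with $N\le\varepsilon\sqrt T$, and put $n=\lfloor T/N\rfloor\ge T/(2N)$. Form $N$ consecutive blocks of $n$ rounds. In block $i$, use the feature $b_i+\varepsilon e_i$, where $b_i$ is orthogonal to $e_1,\dots,e_N$. In the remaining rounds, use the feature $0$ and leave the subspace unchanged. The labels are independent uniform signs.

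Every algorithm has expected loss at least $1/2$ in every round. Let $Y_i$ be the sum of the labels in block $i$, and set

$$u=\frac1{\varepsilon\sqrt{2n}}\sum_i\operatorname{sign}(Y_i)\,e_i,\qquad\operatorname{sign}(0)=1.$$

Then $\|u\|^2\le N^2/(\varepsilon^2T)\le1$. The loss of $u$ in block $i$ is $n/2-|Y_i|/\sqrt{2n}+1/4$. By Lemma 15, its expectation is at most $n/2-1/4$. So the expected regret is at least $N/4$.

For case 1, take $\varepsilon=1$, $N=S$ and $b_i=0$, with $U_t=\operatorname{span}(e_i)$ in block $i$. For case 2, take $\varepsilon=\sqrt{E_0/T}$, $N=\lfloor\sqrt{E_0}\rfloor$ and $b_i=0$. If $N=0$ in either case, zero features suffice.

For case 3, put

$$M=\max\Big\{1,\Big\lfloor\big(P\sqrt T/(2k)\big)^{1/2}\Big\rfloor\Big\},\qquad N=kM,\qquad\varepsilon=N/\sqrt T.$$

The assumptions on $k$ and $P$ give $\varepsilon\le1$. Choose $k$ further orthonormal vectors $e_1',\dots,e_k'$, which is possible because $N+k\le p$. Group the blocks into $M$ phases of $k$ blocks. In the $j$-th block of each phase, use $b_i=\sqrt{1-\varepsilon^2}\,e_j'$. Let $U_t$ be the span of the $k$ orthonormal features of the current phase.

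Features in the same position of two different phases have inner product $1-\varepsilon^2$, and features in different positions are orthogonal. Consecutive phase projectors therefore differ in norm by $\sqrt{1-(1-\varepsilon^2)^2}\le\sqrt2\varepsilon$. The drift is at most $\sqrt2\,kM(M-1)/\sqrt T\le P$. Finally, $\max\{1,\lfloor x\rfloor\}\ge x/2$ gives $N/4\ge\frac1{12}\max\{k,\sqrt{kP}\,T^{1/4}\}$. □

### C.4 Proofs of supporting results

*Proof of Lemma 10.* (I) The numbers $\mu_j(Y,X)$ are the reciprocals of the numbers $\mu_j(X,Y)$, whose product is $\det X/\det Y$.

(II) We claim that

$$d(X,Y)=\max_K\log\frac{\det(K^\top XK)}{\det(K^\top YK)},$$

where $K$ ranges over matrices with $j\in\{0,\dots,p\}$ linearly independent columns, and the ratio is $1$ for $j=0$. The ratio depends only on the range of $K$, so we may assume that $Y^{1/2}K$ has orthonormal columns. By Lemma 14, the maximum for a given $j$ is $\sum_{i\le j}\log\mu_i(X,Y)$. Maximizing over $j$ proves the claim. For each fixed $K$ the logarithmic ratios add along $X,Y,Z$, which gives (II).

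(III) For $x,y>0$ and $h\ge0$ we have $(x+h)/(y+h)\le\max\{1,x/y\}$. Lemma 13 then gives $\mu_j(X+H,Y+H)\le\max\{1,\mu_j(X,Y)\}$ for every $j$. □

*Proof of Lemma 3.* (I) Take $C_t=\lambda(I+T\Pi_t)$. Then

$$\sum_t\log(1+g_t^\top C_t^{-1}g_t)\le\frac E\lambda+\frac{\operatorname{tr}G_T}{\lambda(1+T)}\le\frac E\lambda+1 .$$

Let $\Pi_t'$ be the projector onto $U_t\cap U_{t-1}$. Since $C_{t-1}^+\succeq\lambda(I+T\Pi_t')$, Lemma 10(II) gives

$$d(C_t,C_{t-1}^+)\le d(I+T\Pi_t,\,I+T\Pi_t')=\big(\dim U_t-\dim(U_t\cap U_{t-1})\big)\log(1+T).$$

Summing over $t$ proves (I).

(II) Throughout $\mathcal I$, let $C_t$ be $\lambda I$ plus the best rank-$k$ approximation of $G_{\mathcal I}$, and write $\sigma_j=\sigma_j(G_{\mathcal I})$. The $d$-term vanishes except in the first round of $\mathcal I$. In that round it is at most $d(C_t,\lambda I)=\sum_{j\le k}\log(1+\sigma_j/\lambda)$. The other terms sum to at most

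$$\operatorname{tr}(C_t^{-1}G_{\mathcal I})=\sum_{j\le k}\frac{\sigma_j}{\lambda+\sigma_j}+\frac{\operatorname{tail}_k(G_{\mathcal I})}\lambda .$$

Now use $x/(1+x)\le\log(1+x)$. □

*Proof of Lemma 11.* The objective in (2) remains convex after $\gamma\|w\|_{A_t^+}^2$ is subtracted. Its minimizer therefore satisfies

$$\ell_t(w_{t+1})+\varphi(w_{t+1})+\gamma\|w_{t+1}-w_t\|_{A_t}^2+\gamma\|u-w_{t+1}\|_{A_t^+}^2\le\ell_t(u)+\varphi(u)+\gamma\|u-w_t\|_{A_t}^2 .$$

Since $A_{t+1}\preceq A_t^+$, the distances to $u$ telescope to at most $\gamma\lambda\|u\|^2$. Also $\sum_t\varphi(w_t)\le\sum_t\varphi(w_{t+1})$, because $\varphi(w_1)=0\le\varphi(w_{T+1})$. □

*Proof of Lemma 12.* Let $\Phi_t$ be the objective that defines $v_t$. From $\Phi_t(v_t)\le\Phi_t(0)=0$ we get $t\varphi(v_t)\le(t-1)DL$, which proves the first claim.

Put $\phi_t=\min_v\{\Phi_t(v)+\langle g_t,v\rangle\}$ and $\phi_0=0$. Strong convexity of $\Phi_t$ and monotonicity of $h_t$ give

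$$\phi_t\ge\Phi_t(v_t)+\langle g_t,v_t\rangle-\frac{\|g_t\|^2}{4h_t}\ge\phi_{t-1}+\varphi(v_t)+\langle g_t,v_t\rangle-\frac{\|g_t\|^2}{4h_t}.$$

Sum over $t$ and use $\phi_T\le\Phi_T(u)+\langle g_T,u\rangle$. The sum in the lemma is then at most $h_TD^2+\sum_t\|g_t\|^2/(4h_t)$.

The first term is at most $D(L+\sqrt{\operatorname{tr}G_T})/\sqrt2$. For the second, use $h_t\ge\sqrt{\operatorname{tr}G_t}/(\sqrt2D)$ and $\sum_t\|g_t\|^2/\sqrt{\operatorname{tr}G_t}\le2\sqrt{\operatorname{tr}G_T}$, where rounds with $g_t=0$ are omitted. This bounds the second term by $D\sqrt{\operatorname{tr}G_T}/\sqrt2$. □

## D Supporting results

**Lemma 13** (Courant–Fischer [19, Chapter III], applied to $Y^{-1/2}XY^{-1/2}$). *For positive definite $X,Y$,*

$$\mu_j(X,Y)=\max_{\dim F=j}\ \min_{0\ne v\in F}\frac{v^\top Xv}{v^\top Yv}.$$

**Lemma 14** (Cauchy interlacing [19, Chapter III]). *If $X$ is positive definite and $Q$ has $j$ orthonormal columns, then $\det(Q^\top XQ)\le\prod_{i\le j}\sigma_i(X)$. Equality holds when the columns are the leading eigenvectors.*

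**Lemma 15** (Khintchine's inequality [20]). *If $Y$ is a sum of $n$ independent uniform signs, then $\mathbb E|Y|\ge\sqrt{n/2}$.*
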